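# Dueling Bandits with Approximately Dependent Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider dueling bandits in which covariates predict the user's preferences only approximately. The utility of each of $N$ arms is within $\epsilon$ of an unknown linear function of $d$ covariates, and the better arm wins a duel with probability at least $p>1/2$. We propose an algorithm, Fold or Insert (FOI), that finds an $O(\epsilon\sqrt d)$-optimal arm using a number of duels nearly linear in $d$ and independent of $N$. No number of duels polynomial in $d$ gives a better order of accuracy. If $\Lambda$ is the range of the utilities, FOI leads to expected weak regret $O\big((\Lambda d\log^3N+\epsilon\sqrt d\,N)/(2p-1)^2\big)$ over an infinite horizon, without knowing $\epsilon$. This is optimal up to logarithmic factors, and the second term is optimal up to a constant when $N$ is polynomial in $d$. We extend the search guarantee to intransitive preferences. We also show that, over convex symmetric classes of utilities, replacing $n$ exact ratings by duels costs a factor $\Theta(\sqrt n)$ in accuracy in the worst case.

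## 1 Introduction

A recommender that learns from implicit feedback shows a user two items and observes which one is chosen. When the catalog is large it must generalize, using covariates to judge items it has never shown. We ask how much of this ability survives when the covariates are slightly wrong.

For example, restaurants may be described by embeddings of their reviews, with a diner's utility fitted by linear regression. The regression leaves residuals. Even small residuals reverse the order of nearly tied restaurants, so the diner's true ranking need not be produced by any preference vector.

Chen and Frazier [1] study the case without residuals. They call a choice of winner for every pair of arms a *cell*, and call a cell *imaginary* if no preference vector produces it. Their algorithm CTB keeps a score for each real cell. Their scalable variant SCTB also scores every imaginary cell, which they introduce only as a computational device. Both algorithms have expected regret bounded independently of the horizon.

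We study the case in which *the user lies in an imaginary cell that is close to being real*. Neither algorithm is suited to it. With linear utilities, CTB never offers an arm in the interior of the convex hull of the catalog, so an arbitrarily small residual can give it linear regret. SCTB makes no use of the covariates. With numerical ratings, regression finds an arm within $O(\epsilon\sqrt d)$ of the best [11]. A duel, however, reveals only a sign. If each observed inequality is relaxed by $2\epsilon$, then the zero preference vector explains all possible data.

We show that duels nevertheless achieve the same worst-case accuracy as ratings.

- FOI finds an $O(\epsilon\sqrt d)$-optimal arm with a number of duels nearly linear in $d$, for every catalog (Theorem 4).
- Up to logarithmic factors, the minimax regret over an infinite horizon is $\big(\Lambda d+N\min\{\Lambda,\epsilon\sqrt d\}\big)/(2p-1)^2$ (Theorems 6 and 10).
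- The search guarantee extends to users whose choices between nearly tied arms are arbitrary and intransitive (Theorem 8).
- On a particular catalog, duels can be less accurate than $n$ ratings by a factor of order $\sqrt n$. For convex symmetric classes of utilities the loss is never greater (Theorem 11).

Section 2 reviews earlier work and Section 3 states the model. Section 4 describes FOI and Section 5 analyzes it. Section 6 treats intransitive preferences, and Section 7 gives the lower bounds.

## 2 Related Work

Weak regret, which charges only for the better of the two arms shown, was introduced in [2]. For arms without covariates, horizon-free bounds are given by Winner Stays [3] and Beat the Winner [4]. The optimal order of binary weak regret is $N/(2p-1)^2$; see [5] and the discussion in [6]. The bound for CTB in [1] is of order $N^2M\Lambda/(2p-1)^2$, where $M$ is the number of real cells, and it requires the utility model to be exact.

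For exactly linear utilities, [7] ranks the arms with $O(d\log N)$ comparisons on average over rankings. Building on the inference dimension of [8], the authors of [9] find the best arm with $O(k\log k\log N)$ comparisons. Here $k$ is the conic dimension of the catalog, which is at least $d$ for a full-dimensional catalog. They also treat approximate optimization. Even for $\epsilon=0$, our approximate guarantee has no factor $\log N$, which is of order $d$ for combinatorial catalogs. Models with a known link function, such as [10], use the size of a winning probability as a measurement of a utility difference. We make no such assumption.

Misspecified linear models with numerical feedback are studied in [12] and [11]. The latter obtains accuracy $O(\epsilon\sqrt d)$ from nearly $d$ ratings, and a lower bound of order $\epsilon\sqrt{d/\log N}$. Comparisons that are arbitrary on near ties are studied, without covariates, in [13]. We know of no earlier guarantee of order $\epsilon\sqrt d$ from ordinal feedback.

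Several of our ingredients are borrowed. The fact that utility drops along a sorted list sum to its range is central to [8]. Counting steps by a determinant is standard in linear bandits [14], and our fold update is related to rescaling methods in linear programming [15]. Our final phase is an incumbent-and-challenger scheme in the style of [3, 4]. Our lower bounds use the nearly orthogonal instances of [11, 12], with the vectors of [16].

## 3 Problem Formulation

There is a known catalog $\mathcal A$ of $N\ge2$ arms. We identify each arm with its feature vector in $\mathbb R^d$; nothing changes if two arms share a vector. The user has an unknown utility $u:\mathcal A\to\mathbb R$.

**Definition 3.1.** The utility $u$ is *$\epsilon$-linear* if some $\theta\in\mathbb R^d$ satisfies $|u(x)-\theta\cdot x|\le\epsilon$ for all $x\in\mathcal A$.

The *gap* of an arm is $g(x)=\max_y u(y)-u(x)$, and the *range* of $u$ is $\Lambda=\max_x g(x)$.

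At time $t$ the system offers arms $X_{t,1}$ and $X_{t,2}$ and observes a winner. The duel is *correct* if the winner's utility is at least the loser's. Given the past, each duel is correct with probability at least $p>1/2$. We write $\gamma=2p-1$. The cumulative regret is
$$R(T)=\sum_{t=1}^T\min\{g(X_{t,1}),g(X_{t,2})\}.$$
In statements about regret we assume, as in [1], that the utilities are distinct. Taking $\epsilon=0$ gives the linear model of [1].

The system knows $\mathcal A$ and the lower bound $p$. It does not know $\theta$, $\epsilon$, $\Lambda$ or $T$. Logarithms are natural unless marked, and $c,C$ denote positive absolute constants.

## 4 Methods

We first describe FOI as if every duel were correct, and then add protection against noise.

After restricting to a subspace, we may assume that the differences of arms span $\mathbb R^d$, so $d<N$. By the Kiefer–Wolfowitz theorem [17], some probability distribution on these differences has a second-moment matrix $\Sigma$ with $z^\top\Sigma^{-1}z\le d$ for every difference $z$. Choose coordinates in which $\Sigma=I$. Then $|\theta|^2$ is an average of values $(\theta\cdot z)^2$, so
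$$|x-y|^2\le2d,\qquad|\theta|\le\Lambda+2\epsilon,\qquad|u(x)-u(y)-\theta\cdot(x-y)|\le2\epsilon\tag{1}$$
for all arms $x,y$. The factor 2 in the first inequality leaves room for an approximate design. We write $\|z\|_V=(z^\top Vz)^{1/2}$.

FOI maintains a *list* of arms $y_1,\dots,y_K$, sorted from best to worst, and a positive definite matrix $V$.

**Definition 4.1.** A *link* is a difference $z_i=y_i-y_{i+1}$ of consecutive arms in the list. Each link has a weight $w_i\in(0,1]$ and one of 48 colors. For each color $a$, let
$$W_a=\lambda I+\sum_{i\text{ of color }a}w_iz_iz_i^\top,$$
where $\lambda>0$ is maintained by the algorithm.

**Definition 4.2.** An arm $x$ is *near* an arm $y$ if $\|x-y\|_{V^{-1}}\le3$, or if $\|x-y\|_{W_a^{-1}}\le3$ for every color $a$.

The algorithm has two updates.

**Folding a triple $(x_1,x_2,x_3)$.** Let $v_1$ and $v_2$ be $x_1-x_2$ and $x_2-x_3$, scaled to have unit $V^{-1}$-norm. Set
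$$V\leftarrow\Big(1-\frac1{18d}\Big)\Big[V+\tfrac16(v_1-v_2)(v_1-v_2)^\top-\tfrac14(v_1+v_2)(v_1+v_2)^\top\Big].\tag{2}$$
Reversing the triple does not change this update.

**Inserting an arm $x$ that is near no arm of the list.**

1. If $x$ is placed at an end of the list, call the new link *fresh*.
2. Otherwise $x$ splits a link $z$, of color $a$ and weight $w$, into two links. The one that is longer in the $(W_a-wzz^\top)^{-1}$-norm keeps color $a$ and weight $w$, with ties broken arbitrarily. The other is fresh.
3. The fresh link gets weight 1 and a color $b$ for which its $W_b^{-1}$-norm, computed before the insertion, exceeds 3. Such a color exists by Definition 4.2.
4. Finally, $\lambda$ and all weights are multiplied by $1-1/(192d)$.

The next procedure performs one of these updates after at most three duels. It applies to an arm $x$ that is near no arm of the list, and all of its distances are in the $V^{-1}$-norm.

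> **Probe($x$)**
>
> Step 1: Let $y_j$ be an arm of the list closest to $x$, at distance $\ell>3$. Duel $x$ with $y_j$. The remaining steps assume that $y_j$ wins. If $x$ wins, read the list backwards and exchange winning and losing.
>
> Step 2: Let $k\ge j$ be the largest index with $y_k$ within distance $\ell$ of $y_j$. If $k>j$, duel $x$ with $y_k$. If $x$ wins, fold $(y_j,x,y_k)$ and stop.
>
> Step 3: If $k<K$, duel $x$ with $y_{k+1}$. If $x$ loses, fold $(y_j,y_{k+1},x)$ and stop.
>
> Step 4: Insert $x$ directly after $y_k$.

FOI uses probes to improve an ordered partition of the catalog, whose parts we call *tiers*.

> **Algorithm 1: Fold or Insert (FOI)**
>
> Start with the single tier $\mathcal A$.
>
> **for** sweeps $s=1,\dots,S$ **do**
>
> Step 1: Set $r=2^{-s}$, $V=r^2I$ and $\lambda=r^2$. Start a new list containing one arm of the first tier.
>
> Step 2: Take the tiers in order. While some arm $x$ of the current tier is near no arm of the list, run Probe($x$). Then assign to each arm $x$ of this tier a *representative* $\rho(x)$, an arm of the list that it is near.
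>
> Step 3: Group all arms by representative, and order the groups as their representatives appear in the list. These are the new tiers.
>
> **end**
>
> Output any arm of the first tier.

We will show that FOI makes at most
$$n_S=\lceil339\,dS\log(9d\cdot4^S)\rceil$$
comparisons. To obtain bounded regret, we let the other arms challenge its output.

> **Algorithm 2: FOI with challenges**
>
> Run FOI with $S=\lceil\log_2N\rceil$. Decide each comparison by majority vote, using the least odd number of duels that is at least $2\gamma^{-2}\log(Nn_S)$. Make the output the incumbent, and let $h=\lceil1/\gamma\rceil$.
>
> **for** rounds $j=1,2,\dots$ **do**
>
> Set $b_j=\lceil\log N\rceil+j$ and play $2N$ matches. In each match, draw a challenger uniformly from the other $N-1$ arms. Duel it with the incumbent until it trails by $h$ wins or leads by $hb_j$ wins. In the second case it becomes the incumbent.
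>
> **end**

## 5 Theoretical Results

In this section we bound the accuracy of FOI and the regret of Algorithm 2.

The idea is that either outcome of a probe is useful. If a sorted triple doubles back on itself in feature space, it yields a quadratic inequality for $\theta$ that needs no scale. If it does not, we learn the exact position of a new arm in the list. Each outcome multiplies a determinant by a constant, which bounds the number of probes. The discount factors keep the total weight of past updates at $O(d)$, which bounds the accumulated misspecification by $O(\epsilon\sqrt d)$.

The first three lemmas concern one sweep.

**Lemma 1.** *Whatever the outcomes of the duels, $V$ stays positive definite and there are at most $17d\log(4d/r^2)$ folds. If all duels are correct, then at all times*
$$\|\theta\|_V\le r|\theta|+5\epsilon\sqrt d.$$

*Proof.* In both folds of Probe, the distances from $x_2$ to $x_1$ and to $x_3$ are at least $\ell>3$, and the distance from $x_1$ to $x_3$ is at most $\ell$. Call these three distances $\ell_{12},\ell_{23},\ell_{13}$. Then
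$$v_1^\top V^{-1}v_2=\frac{\ell_{13}^2-\ell_{12}^2-\ell_{23}^2}{2\ell_{12}\ell_{23}}\le-\frac{\max\{\ell_{12},\ell_{23}\}^2}{2\ell_{12}\ell_{23}}\le-\frac12.$$
Thus $V^{-1/2}(v_1-v_2)$ has squared length at least 3, and $V^{-1/2}(v_1+v_2)$ has squared length at most 1. These two vectors are orthogonal. The bracket in (2) is therefore positive definite, with determinant at least $\frac32\cdot\frac34\det V$. Since $(1-\frac1{18d})^d\ge\frac{17}{18}$, each fold multiplies $\det V$ by at least $17/16$.

By (1), $|v_i|^2\le2d/9$. So a fold adds at most $4d/27$ to the trace before discounting, and
$$\operatorname{tr}V\le d+18d\cdot\frac{4d}{27}\le4d^2.$$
Hence $\det V\le(4d)^d$. Initially $\det V=r^{2d}$, and $\log(17/16)\ge1/17$. This gives the bound on the number of folds.

Now suppose the duels are correct. Then insertions keep the list sorted, and every folded triple is sorted. Reversing it if necessary, we have $u(x_1)\ge u(x_2)\ge u(x_3)$. Put $\alpha_i=\theta\cdot v_i$. By (1), $\alpha_i\ge-2\epsilon/3$, so
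$$|\alpha_1-\alpha_2|=\alpha_1+\alpha_2-2\min\{\alpha_1,\alpha_2\}\le|\alpha_1+\alpha_2|+\tfrac43\epsilon.$$
Using $(x+y)^2\le\frac32x^2+3y^2$, we obtain
$$\tfrac16(\alpha_1-\alpha_2)^2-\tfrac14(\alpha_1+\alpha_2)^2\le\epsilon^2.$$
So a fold adds at most $\epsilon^2$ to $\theta^\top V\theta$ before discounting. It follows that $\theta^\top V\theta\le r^2|\theta|^2+18d\epsilon^2$. ∎

An insertion destroys a link, which can reduce a determinant. The next lemma shows that the fresh link more than compensates.

**Lemma 2.** *Whatever the outcomes of the duels, there are at most $96d\log(9d/r^2)$ insertions. If all duels are correct, then at all times some color $a$ satisfies*
$$\|\theta\|_{W_a}\le r|\theta|+\frac{u(y_1)-u(y_K)}{48}+4\epsilon\sqrt d.$$

*Proof.* Let $\Phi=\prod_a\det W_a$. We claim that an insertion multiplies $\Phi$ by at least $10/4$ before discounting. At an end of the list, the fresh link multiplies $\det W_b$ by more than $1+3^2=10$.

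Otherwise write $z=z'+z''$ with $z''$ fresh, and let $U=W_a-wzz^\top$. There are two cases.

- Suppose $b\ne a$. Then $\det W_b$ is multiplied by at least 10. Since $\|z\|_{U^{-1}}\le2\|z'\|_{U^{-1}}$, the determinant of $W_a$ is multiplied by
$$\frac{1+w\|z'\|_{U^{-1}}^2}{1+w\|z\|_{U^{-1}}^2}\ge\frac14.$$

- Suppose $b=a$. Let $Z$ have columns $z',z''$, and let $G=Z^\top U^{-1}Z$. For any $2\times2$ matrix $P$,
$$\det(U+ZPZ^\top)=\det U\,\big(1+\operatorname{tr}(PG)+\det P\det G\big).$$
The matrix $W_a+z''z''^\top$ and the new value of $W_a$ correspond respectively to
$$P_1=\begin{pmatrix}w&w\\w&w+1\end{pmatrix},\qquad P_2=\begin{pmatrix}w&0\\0&1\end{pmatrix}.$$
We have $\det P_1=\det P_2$, and $P_1\preceq3P_2$ because $w\le1$. So the new determinant is at least $\frac13\det(W_a+z''z''^\top)\ge\frac{10}3\det W_a$.

This proves the claim. Discounting multiplies $\Phi$ by $(1-\frac1{192d})^{48d}\ge\frac34$, so the net factor is at least $15/8>e^{1/2}$.

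Each insertion adds 1 to the total weight before discounting, so the total weight is at most $192d$. By (1),
$$\sum_a\operatorname{tr}W_a\le48d+384d^2\le48\cdot9d^2.$$
The arithmetic–geometric mean inequality gives $\Phi\le(9d)^{48d}$. Initially $\Phi=(r^2)^{48d}$. This gives the bound on the number of insertions.

If the duels are correct, the drops $u(y_i)-u(y_{i+1})$ are nonnegative. Let $D_a$ be the sum of the drops of color $a$, and let $\omega_a$ be the total weight of that color. By (1), the triangle inequality and $w_i\le1$,
$$\|\theta\|_{W_a}\le r|\theta|+D_a+2\epsilon\sqrt{\omega_a}.$$
Averaged over the 48 colors, $D_a$ equals $(u(y_1)-u(y_K))/48$ and $\sqrt{\omega_a}$ is at most $\sqrt{4d}$. ∎

We now measure the progress of a sweep. Say that the tiers have *slack* $\delta$ if
$$g(x')\le3g(x)+\delta$$
whenever $x'$ lies in the same tier as $x$ or in an earlier one.

**Lemma 3.** *If all duels are correct, a sweep turns tiers with slack $\delta$ into tiers with slack*
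$$\delta'=\delta/4+12r\Lambda+80\epsilon\sqrt d.$$

*Proof.* Consider the moment at which $x$ receives its representative. Every arm of the list comes from the tier of $x$ or an earlier tier. Hence
$$u(y_1)-u(y_K)\le g(y_K)\le3g(x)+\delta.$$
Apply the Cauchy–Schwarz inequality to $\theta\cdot(x-\rho(x))$. Use $V$ and Lemma 1 if the first condition of Definition 4.2 holds, and the color given by Lemma 2 otherwise. With (1) and $r\le1/2$, this gives
$$
\begin{aligned}
|g(x)-g(\rho(x))|&\le3\Big(r|\theta|+\frac{3g(x)+\delta}{48}+5\epsilon\sqrt d\Big)+2\epsilon\\
&\le\frac{3g(x)+\delta}{16}+3r\Lambda+20\epsilon\sqrt d\ \le\ \frac{g(x)}2+\frac{\delta'}4.
\end{aligned}
$$
Suppose the new tier of $x'$ is no later than that of $x$. The final list is sorted, so
$$\frac{g(x')}2-\frac{\delta'}4\le g(\rho(x'))\le g(\rho(x))\le\frac{3g(x)}2+\frac{\delta'}4.$$
This says that $g(x')\le3g(x)+\delta'$. ∎

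Together the three lemmas give the guarantee for FOI.

**Theorem 4.** *For every catalog and every $S\ge1$, FOI makes at most $n_S=O(dS(S+\log d))$ duels. If $u$ is $\epsilon$-linear and these duels are correct, its output $\hat x$ satisfies*
$$g(\hat x)\le24\cdot2^{-S}\Lambda+107\,\epsilon\sqrt d.$$

*Proof.* Each probe uses at most three duels and ends in a fold or an insertion. By Lemmas 1 and 2, sweep $s$ uses at most $3(17+96)d\log(9d\cdot4^s)$ duels.

The initial tier has slack $\Lambda$. By Lemma 3 and induction, the slack after sweep $s$ is at most $24\cdot2^{-s}\Lambda+107\epsilon\sqrt d$. Apply the definition of slack with $x'=\hat x$ and with $x$ a best arm. ∎

For $0<\epsilon\le\Lambda$, accuracy $O(\epsilon\sqrt d)$ therefore takes $O(d\log^2(2d\Lambda/\epsilon))$ correct duels.

The next lemma controls the challenge rounds. Its proof is in the supplement.

**Lemma 5.** *Started from incumbent $\hat x$, the rounds of Algorithm 2 have total expected regret at most $C\gamma^{-2}\big(Ng(\hat x)+\Lambda\log N\big)$.*

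**Theorem 6.** *For every catalog, every $\epsilon$-linear utility and every $T$, Algorithm 2 satisfies*
$$E[R(T)]\le\frac{C}{(2p-1)^2}\Big(\Lambda d\log^3N+N\min\{\Lambda,\epsilon\sqrt d\}\Big).$$

*Proof.* Since $d<N$, we have $n_S=O(d\log^2N)$. The first phase therefore uses $O(\gamma^{-2}d\log^3N)$ duels, each with regret at most $\Lambda$.

By the Azuma–Hoeffding inequality, a majority of $m$ duels is incorrect with probability at most $e^{-m\gamma^2/2}$. For our choice of $m$ this is at most $1/(Nn_S)$, so all comparisons are correct with probability at least $1-1/N$. Theorem 4 then gives
$$E[g(\hat x)]\le25\Lambda/N+107\min\{\Lambda,\epsilon\sqrt d\}.$$
Lemma 5 completes the proof. ∎

## 6 Intransitive-FOI (IFOI)

The imaginary cells of [1] include choices of winners that contain cycles. Such cells describe a user who cannot resolve small differences. FOI relies on a sorted list, and small errors could add up along that list. We now prevent this.

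**Definition 6.1.** A duel is *$\beta$-correct* if the winner's utility is at least the loser's utility minus $\beta$.

Outcomes for closer pairs may be arbitrary, and need not be consistent with one another. In the logit and probit models, a majority vote is $\beta$-correct with high probability after a number of duels that does not depend on the smallest utility difference in the catalog.

IFOI runs FOI and answers its comparisons from a second list, the *register*. An arm enters the register when FOI first asks about it, and the register is never reordered. Fix an integer $k\ge1$ and let $B=\lceil(2n_S)^{1/k}\rceil$, so that at most $B^k$ arms enter. Let $L_t$ be the register after $t$ entries.

> **Algorithm 3: Entering the $t$-th arm $x$ in the register**
>
> Step 1: Let $P_t$ be the set of positive integers of the form $t-aB^i$, with $1\le a<B$ and $0\le i<k$.
>
> Step 2: For $t'\in P_t$ in increasing order, locate $x$ in $L_{t'}$ by binary search, searching only inside the interval found for the previous $t'$.
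>
> Step 3: Place $x$ in the interval found for $L_{t-1}$.

**Lemma 7.** *Each entry takes $O(kB\log n_S)$ duels. If all duels are $\beta$-correct, then $u(x)\ge u(y)-2k\beta$ whenever $x$ precedes $y$ in the register.*

*Proof.* There are fewer than $kB$ binary searches, each on at most $2n_S$ arms. Whatever the outcomes, a binary search ends in an interval whose upper endpoint has beaten the new arm and whose lower endpoint has lost to it, when these endpoints exist. The successive intervals are nested.

Let $x$ precede $y$. Among the arms from $x$ to $y$ inclusive, let $v$ be the one that entered first, at time $t_0$. Suppose $x\ne v$, and let $x$ enter at time $t$. Let $aB^i$ be the leading term of $t-t_0$ in base $B$. Then $t'=t-aB^i$ belongs to $P_t$, and $t_0\le t'<t_0+B^i$.

Let $x'$ be the first arm of $L_{t'}$ after $x$. Since $v\in L_{t'}$, this arm exists and comes no later than $v$. It lost a duel to $x$, and its entry time lies in $[t_0,t_0+B^i)$. So passing from $x$ to $x'$ reduces the number of digits in the difference between the entry time and $t_0$.

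After at most $k$ such steps we reach $v$, so $u(x)\ge u(v)-k\beta$. Symmetrically, $u(v)\ge u(y)-k\beta$. ∎

**Theorem 8.** *IFOI makes $O(k\,n_S^{1+1/k}\log n_S)$ duels. If $u$ is $\epsilon$-linear and these duels are $\beta$-correct, its output satisfies*
$$g(\hat x)\le24\cdot2^{-S}\Lambda+(107\epsilon+240k\beta)\sqrt d.$$

*Proof.* The count follows from Lemma 7. For an arm $x$ in the final register, let $\tilde u(x)$ be the largest utility among $x$ and the arms after it. For all other arms let $\tilde u=u$. By Lemma 7, $0\le\tilde u-u\le2k\beta$. Thus $\tilde u$ is $(\epsilon+2k\beta)$-linear, with range at most $\Lambda+2k\beta$.

Every answer given to FOI is correct for $\tilde u$. Theorem 4 is a deterministic statement about a sequence of answers, so it applies to $\tilde u$. Finally, gaps under $u$ and $\tilde u$ differ by at most $2k\beta$. ∎

A constant $k$ gives accuracy $O((\epsilon+\beta)\sqrt d)$ with about $d^{1+1/k}$ duels. Taking $k=\lceil\log n_S\rceil$ gives a nearly linear number of duels, at the cost of one logarithm multiplying $\beta$.

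## 7 Lower Bounds

In this section we show that the preceding bounds are essentially optimal, and we compare duels with ratings. Each construction hides one good arm among many. The following standard lemma is proved in the supplement.

**Lemma 9.** *Fix a strict reference order on a catalog and distinct arms $x_1,\dots,x_m$, with $m\ge32$. Suppose that, for each $j$, the utility $u_j$ ranks the arms other than $x_j$ in the reference order and gives each of them gap at least $\Gamma>0$. The following hold for every algorithm, possibly randomized.*

*(a) If it makes at most $m/8$ noiseless duels, its output has expected gap at least $\Gamma/2$ under some $u_j$.*

*(b) If duels are correct with probability exactly $p$ and $T\ge m/\gamma^2$, then $E[R(T)]\ge\Gamma m/(512\gamma^2)$ under some $u_j$.*

### 7.1 Accuracy and Regret

**Theorem 10.** *Let $33\le d\le N$, $\Lambda>0$ and $\epsilon\ge0$. Define*
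$$\kappa=\min\Big\{\frac{\log N}{\log d},\sqrt{\log N}\Big\},\qquad\Delta=\min\Big\{\Lambda,\frac{\epsilon\sqrt d}{16\kappa}\Big\}.$$
*Consider $\epsilon$-linear utilities with distinct values and range at most $\Lambda$.*

*(a) On some catalog of $N$ arms in $\mathbb R^d$, every algorithm making at most $N/8$ noiseless duels has worst-case expected gap at least $\Delta/4$.*

*(b) On some such catalog, for every $T\ge N/\gamma^2$, every algorithm has worst-case expected regret at least $c\gamma^{-2}(\Lambda d+N\Delta)$.*

*Proof.* We first find distinct unit vectors $A_1,\dots,A_N$ whose pairwise inner products are at most $\mu=8\kappa/\sqrt d$ in absolute value. This is trivial if $\mu\ge1$. Otherwise one of two constructions applies.

- By Hoeffding's inequality and a union bound, random vectors in $\{\pm d^{-1/2}\}^d$ achieve $2\sqrt{\log N/d}$ with positive probability.
- Following [16], take a prime $q\in[\sqrt d/2,\sqrt d]$, so that $q\ge d^{1/4}$. Let $k=\lfloor4\log N/\log d\rfloor$. There are $q^{k+1}\ge N$ polynomials of degree at most $k$ over $\mathbb F_q$. The normalized indicator vectors of their graphs lie in $\mathbb R^{q^2}$. Their inner products are at most $k/q\le8\log N/(\sqrt d\log d)$.

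Assume $\epsilon>0$, since otherwise $\Delta=0$. Fix distinct numbers $\zeta_i\in[0,\min\{\epsilon,\Delta\}/2]$, and set
$$u_j(A_j)=\Delta,\qquad u_j(A_i)=\zeta_i\quad(i\ne j).\tag{3}$$
With $\theta=\Delta A_j$, every residual is at most $\Delta\mu+\epsilon/2\le\epsilon$. Lemma 9 applies with $m=N$ and $\Gamma=\Delta/2$. This proves (a), and gives regret at least $c\gamma^{-2}N\Delta$.

For the other term, take the arms $e_1,\dots,e_{d-1}$ together with $N-d+1$ distinct arms $-te_d$, where $0<t\le1$. For $j<d$, let $u_j$ be exactly linear, with $\theta_j=\theta_d=\Lambda/2$. Let every other coordinate $\theta_i$ equal a fixed number $\zeta_i'$, where the $\zeta_i'$ are distinct elements of $[0,\Lambda/4]$. Lemma 9 applies with $m=d-1$ and $\Gamma=\Lambda/4$. The harder of the two catalogs proves (b). ∎

For a fixed integer $k$, taking $N=8d^k$ in part (a) shows that $d^k$ duels cannot improve the order $\epsilon\sqrt d$ in Theorem 4. Outcomes generated by (3) are $2\epsilon$-correct for the exactly linear utility $\theta\cdot x$, whose gaps differ from those of (3) by at most $2\epsilon$. So the order $\beta\sqrt d$ in Theorem 8 is also necessary.

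Part (b) matches Theorem 6 up to logarithmic factors. It matches the term proportional to $N$ up to a constant whenever $N$ is polynomial in $d$.

### 7.2 Duels versus Ratings

A *rating* reveals $u(x)$ exactly. By Theorem 4, duels reach the accuracy $O(\epsilon\sqrt d)$ that [11] obtains from ratings on worst-case catalogs. We now compare the two kinds of feedback on a fixed catalog, for classes of utilities that need not be linear.

**Theorem 11.** *(a) Let $\mathcal F$ be a bounded convex set of utilities with $\mathcal F=-\mathcal F$, each of range at most $\Lambda$. Suppose a deterministic algorithm using $n\ge1$ ratings has gap at most $\eta\in(0,\Lambda]$ throughout $\mathcal F$. Then $O(n\log^2(2n\Lambda/\eta))$ correct duels suffice for gap $O(\eta\sqrt n)$ throughout $\mathcal F$.*

*(b) For all integers $n\ge34$ and $k\ge1$ there is such a class, with $\Lambda\le\eta n^2$, on which every algorithm making $n^k$ noiseless duels has worst-case expected gap at least $c\eta\sqrt n/k$.*

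*Proof.* (a) We construct features by the argument of Smolyak's lemma (see [18]). Run the rating algorithm on $u=0$, and let $Q$ consist of the arms it rates and the arm it outputs. If $u\in\mathcal F$ vanishes on $Q$, the algorithm behaves identically on $u$, so $\max u\le\eta$.

For a fixed arm $x$, define
$$\varphi(v)=\sup\{u(x):u\in\mathcal F,\ u|_Q=v\}.$$
This function is finite and concave on a symmetric convex subset of $\mathbb R^Q$, and $\varphi(0)\le\eta$. The origin is in the relative interior of its domain, so $\varphi$ has a supergradient $A_x$ there. Thus $u(x)\le\eta+A_x\cdot u|_Q$ for every $u\in\mathcal F$.

Applying this to $-u$ as well shows that $u$ is $\eta$-linear in the features $A_x$, which have dimension at most $n+1$. Theorem 4 with $S=\lceil\log_2(2\Lambda/\eta)\rceil$ gives the claim.

(b) Let $d=n-1$, $N=8n^k$, $\epsilon=\eta/6$ and $\Delta=\epsilon\sqrt d/(16\kappa)$. Here $1\le\kappa\le2k$. In $\mathbb R^{d+1}$, take the arms $(A_i,0)$ from the proof of Theorem 10, and add the $n$ arms
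$$B_i=(\sqrt d\,e_i,\ i)\quad(1\le i\le d),\qquad B_n=(0,\ n).$$
Let $\mathcal F$ be the set of $\epsilon$-linear utilities bounded in absolute value by $\epsilon n^2$.

Rate $B_1,\dots,B_n$. For $i\le d$, the quantity $u(B_i)-\frac in u(B_n)$ is within $2\epsilon$ of $\sqrt d\,\theta_i$. The ratings therefore determine $(\theta_1,\dots,\theta_d)$ to Euclidean error $2\epsilon$. They determine every utility to within $3\epsilon$, and so find an arm with gap at most $6\epsilon=\eta$.

For duels, extend the utilities (3) to the new arms without residuals, using $\theta=\Delta(A_j,-4\sqrt d)$. The extended utilities belong to $\mathcal F$. Each $u_j(B_i)$ is within $\Delta\sqrt d$ of $-4i\Delta\sqrt d$. So, for every $j$, the new arms come last, in the order $B_1,\dots,B_n$. Lemma 9(a) gives expected gap at least $\Delta/4\ge c\eta\sqrt n/k$. ∎

## 8 Conclusion

We have studied dueling bandits in which the user's cell is imaginary but nearly real. Covariates with error $\epsilon$ locate an $O(\epsilon\sqrt d)$-optimal arm after nearly $d$ duels, and this order of accuracy is optimal for polynomially many duels. Over an infinite horizon, they reduce the regret per arm from order $\Lambda/(2p-1)^2$ to order $\min\{\Lambda,\epsilon\sqrt d\}/(2p-1)^2$, after an initial cost nearly linear in $d$.

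Three limitations remain. The upper and lower regret bounds differ by a factor $\log^3N$ in the term $\Lambda d$. For superpolynomial $N$, they differ by at most a factor of order $\sqrt{\log N}$ in the other term. Finally, unlike CTB, Algorithm 2 needs a lower bound on $p$.

## 9 Supplement

### 9.1 Proof of Lemma 5

Consider a match in round $j$, and let $Z_t$ be the better arm's lead after $t$ duels. Then $Z_t-\gamma t$ is a submartingale. Also $e^{-2\gamma Z_t}$ is a supermartingale, because
$$pe^{-2\gamma}+(1-p)e^{2\gamma}=\cosh2\gamma-\gamma\sinh2\gamma\le1,$$
where the inequality is equivalent to $\tanh\gamma\le\gamma$. Since $1/\gamma\le h\le2/\gamma$, optional stopping gives two facts, each conditional on the past.

- A match with a worse challenger takes at most $2/\gamma^2$ duels in expectation. The challenger takes over with probability at most $e^{-2b_j}\le e^{-2j}/N^2$. Call this event an *upset*.
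- A match with a better challenger takes at most $2b_j/\gamma^2$ duels in expectation. The challenger takes over with probability at least $1-e^{-2}>0.86$.

Round $j$ contains an upset with probability at most $\pi_j=2e^{-2j}/N$. The matches of a round that follow its first upset therefore contribute, over all rounds, expected regret at most
$$\sum_{j\ge1}\pi_j\cdot2N\cdot\frac{2b_j}{\gamma^2}\,\Lambda\le\frac{C\Lambda\log N}{\gamma^2}.\tag{4}$$

Now consider the matches of round $j$ up to and including its first upset, or the whole round if there is none. Let $g_j$ be the gap of the incumbent at the start of the round. Each duel in these matches has regret at most $g_j$.

Before an upset, the number of arms better than the incumbent never increases. Given that the challenger is better, it is uniform among those arms. So their number falls by at least half with probability at least $0.86/2>0.4$. This can happen at most $1+\log_2N$ times. The expected number of these matches with a better challenger is therefore at most $2.5(1+\log_2N)$. Given the start of the round, the expected number of duels under consideration is at most
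$$\frac2{\gamma^2}\big(2N+2.5\,b_j(1+\log_2N)\big)\le\frac{CNj}{\gamma^2}.\tag{5}$$

The probability that the best arm is never the incumbent by the end of the round is at most
$$\Big(1-\frac{0.86}{N-1}\Big)^{2N}\le e^{-1.72}<\frac15.$$
Without an upset we have $g_{j+1}\le g_j$, and $g_{j+1}=0$ if the best arm has been the incumbent. Hence
$$E[g_{j+1}]\le\tfrac15E[g_j]+\Lambda\pi_j.$$
Since $\sum_{j\ge1}(5e^{-2})^j<2.5$, it follows that $E[g_j]\le5^{1-j}\big(g(\hat x)+5\Lambda/N\big)$. Multiplying by (5), summing over $j$ and adding (4) proves the lemma. ∎

### 9.2 Proof of Lemma 9

(a) Fix the algorithm's random seed and answer its duels by the reference order. Including its output, it touches at most $m/4+1\le m/2$ of the arms $x_j$. If it does not touch $x_j$, it behaves identically under $u_j$, and its output has gap at least $\Gamma$. Averaging over $j$ and the seed proves (a).

(b) Let $T_0=\lfloor m/(32\gamma^2)\rfloor$, so that $m/(64\gamma^2)\le T_0\le T$. Let $P_j$ be the law of the first $T_0$ duels under $u_j$. Let $P_0$ be their law when the arm that is higher in the reference order wins with probability $p$. Let $\tau_j$ count the duels among these that involve $x_j$. Then $\sum_jE_0[\tau_j]\le2T_0$.

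Only duels involving $x_j$ can have different conditional laws under $P_0$ and $P_j$. We claim that the total variation distance satisfies
$$\mathrm{TV}(P_0,P_j)\le2\gamma\sqrt{E_0[\tau_j]}.$$
If $\gamma\le1/2$, each such duel contributes relative entropy at most $\gamma\log\frac{1+\gamma}{1-\gamma}\le4\gamma^2$. The claim then follows from the chain rule and Pinsker's inequality. If $\gamma>1/2$, couple the two processes until $x_j$ is first used. This gives $\mathrm{TV}(P_0,P_j)\le P_0(\tau_j\ge1)\le\sqrt{E_0[\tau_j]}$, and the claim follows again.

By Jensen's inequality, the average of these distances over $j$ is at most $2\gamma\sqrt{2T_0/m}\le1/2$. By Markov's inequality, the average of $P_0(\tau_j>T_0/2)$ is at most $4/m\le1/4$. So $P_j(\tau_j\le T_0/2)\ge1/4$ for some $j$. Under this $u_j$, every duel that omits $x_j$ has regret at least $\Gamma$. Therefore
$$E_j[R(T)]\ge\frac{\Gamma T_0}8\ge\frac{\Gamma m}{512\gamma^2}.\qquad∎$$
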